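# A short proof of sufficient optimality conditions for multiobjective problems with γ-paraconvex data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of the theorem of Amahroq and Taa on local Pareto minimality for γ-paraconvex multifunctions, γ > 1. As in their paper, the decision space is finite-dimensional, the ordering cones have nonempty interior, and their product has a compact base. An example shows that the assumption on the interior of the constraint cone cannot be removed.

*Mathematics Subject Classification:* Primary 90C29; Secondary 49J53.

*Key words and phrases:* γ-paraconvex multifunction, contingent derivative, compact base, local Pareto minimal point.

## 1. Introduction

Sufficient conditions for Pareto minimality can be expressed through several derivatives of multifunctions. Luc [6] uses the contingent derivative for upper semidifferentiable data. Taa [9] treats general data by means of the larger derivative of Shi [8]. Amahroq and Taa [2, Theorem 3.1] return to the contingent derivative for data which are γ-paraconvex in the sense of Rolewicz [7]. In later work, Durea [3, 4] studies first and second order conditions and proper minima, Amahroq, Daidai and Syam [1] consider sharp minimizers, and Huang and Ning [5] treat γ-paraconvex data with prederivatives.

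The argument in [2] combines Rolewicz's strengthened form of the paraconvexity inclusion, an approximation of a multifunction by its contingent derivative, and a lemma of Shi. It then splits into five cases. We prove the same theorem from the definitions, without these three results and without the case analysis.

The scheme of normalizing a sequence of better points and passing to a limit direction is standard, and is the one of [6], [9] and [2]. Limits of secant directions in which only the first variable is required to converge go back to Shi [8]. For a convex graph, it is classical that shortening the secants shows these directions to be tangent. Our simplification consists of two choices. We normalize the increments of all three variables together, and we shorten the $n$th secant to length at most $1/n$. The error in the definition of paraconvexity is then negligible.

The proof also closes a gap in one of the five cases of [2] (Remark 3.2).

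## 2. Preliminaries

Throughout, $X$, $Y$ and $Z$ are real Banach spaces, products carry the sum norm, and $B_Y$ denotes the closed unit ball of $Y$. We consider multifunctions $F$ from $X$ into $Y$ and $G$ from $X$ into $Z$, with graphs $\operatorname{gr}(F)$ and $\operatorname{gr}(G)$.

**Definition 2.1** [7]. $F$ is *γ-paraconvex* if, for some $c>0$,

$$
\alpha F(x)+(1-\alpha)F(x')\subset F(\alpha x+(1-\alpha)x')+c\|x-x'\|^\gamma B_Y \tag{2.1}
$$

whenever $x,x'\in X$ and $0<\alpha\le 1$. (For $\alpha=1$ the inclusion is automatic.)

In [2], $F$ is called *compactly γ-paraconvex* if the last term of (2.1) can be replaced by $\min(\alpha,1-\alpha)\|x-x'\|^\gamma S$, for a fixed compact convex set $S$ containing $0$. Since $S$ is bounded, this implies (2.1).

**Definition 2.2.** For a set $A$ and $a\in A$, the *contingent cone* $K(A;a)$ consists of the limits of sequences $(d_n)$ such that $a+t_nd_n\in A$ for some $t_n\to0^+$. The *contingent derivative* of $F$ at $(\bar x,\bar y)\in\operatorname{gr}(F)$ is given by

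$$
v\in DF(\bar x,\bar y)(u)\iff (u,v)\in K(\operatorname{gr}(F);(\bar x,\bar y)).
$$

The set $K(A;a)$ is a closed cone. When $A$ is convex it contains $A-a$, as one sees by taking $(d_n)$ constant.

We keep the standing assumptions of [2]: $Y^+\subset Y$ and $Z^+\subset Z$ are pointed closed convex cones with nonempty interior. The problem under study is

$$
(P_1)\qquad \text{Minimize } F(x)\ \text{ subject to }\ G(x)\cap(-Z^+)\ne\emptyset .
$$

Let $\bar x$ be feasible and $\bar y\in F(\bar x)$. The pair $(\bar x,\bar y)$ is a *local Pareto minimal point* if

$$
(F(x)-\bar y)\cap(-Y^+)\subset\{0\}
$$

for all feasible $x$ in some neighborhood of $\bar x$. We write $(P_1)'$ for the problem without the constraint.

## 3. Optimality conditions

**Definition 3.1.** A *compact base* of a cone $P$ is a compact set $Q\subset P\setminus\{0\}$ such that each nonzero point of $P$ can be written in exactly one way as $rq$ with $r>0$ and $q\in Q$.

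Theorem 3.1 of [2] assumes that $F$ and $G$ are either compactly γ-paraconvex, or γ-paraconvex and B-tangentially compact. Both alternatives imply γ-paraconvexity, so the following statement covers both.

**Theorem 3.1** (Sufficient optimality conditions). *Let $F$ and $G$ be γ-paraconvex with $\gamma>1$, and let $\bar y\in F(\bar x)$ and $\bar z\in G(\bar x)\cap(-Z^+)$. Assume that $X$ is finite-dimensional, that $Y^+$ and $Z^+$ have nonempty interior, and that $Y^+\times Z^+$ has a compact base. Put*

$$
D(u):=DF(\bar x,\bar y)(u)\times DG(\bar x,\bar z)(u),\qquad C:=-\bigl(Y^+\times K(Z^+;-\bar z)\bigr),
$$

*and suppose that*

(i) $D(0)\cap C=\{(0,0)\}$,

(ii) $D(u)\cap C=\emptyset$ *for every $u\neq0$ with $D(u)\ne\emptyset$.*

*Then $(\bar x,\bar y)$ is a local Pareto minimal point of $(P_1)$.*

*Proof.* A compact base $Q$ of $Y^+\times Z^+$ has positive distance from $0$, so each bounded subset of this cone lies in a compact set $[0,R]\,Q$. The cone contains a ball, hence $Y\times Z$ is finite-dimensional by the theorem of F. Riesz.

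If the conclusion fails, then for each $n\ge1$ there are $x_n\in X$, $y_n\in F(x_n)$ and $z_n\in G(x_n)$ with

$$
\|x_n-\bar x\|\le 1/n,\qquad y_n-\bar y\in(-Y^+)\setminus\{0\},\qquad z_n\in -Z^+ .
$$

Write

$$
(x_n-\bar x,\ y_n-\bar y,\ z_n-\bar z)=r_n(u_n,v_n,w_n),\qquad r_n>0,\quad \|(u_n,v_n,w_n)\|=1 .
$$

Since $Z^+$ is convex, $-z_n+\bar z\in K(Z^+;-\bar z)$, and so $(v_n,w_n)\in C$. Along a subsequence, $(u_n,v_n,w_n)$ converges to a unit vector $(u,v,w)$, and $(v,w)\in C$ because $C$ is closed.

Now put

$$
t_n:=\min(r_n,1/n),\qquad\text{so that}\qquad \|x_n-\bar x\|\le t_n\to0 .
$$

Applying (2.1) to $y_n\in F(x_n)$ and $\bar y\in F(\bar x)$ with $\alpha=t_n/r_n$ gives

$$
\bar y+t_nv_n\in F(\bar x+t_nu_n)+c\,t_n^\gamma B_Y .
$$

In other words, there is $v_n'$ such that

$$
\bar y+t_nv_n'\in F(\bar x+t_nu_n),\qquad \|v_n'-v_n\|\le c\,t_n^{\gamma-1}\to0 . \tag{3.1}
$$

Hence $v\in DF(\bar x,\bar y)(u)$. The same argument applied to $G$ gives $w\in DG(\bar x,\bar z)(u)$. Thus $(v,w)\in D(u)\cap C$. Condition (ii) forces $u=0$, and then (i) forces $(v,w)=(0,0)$. This contradicts $\|(u,v,w)\|=1$. ∎

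The next statement contains Corollaries 3.2 and 3.3 of [2].

**Corollary 3.2.** *Let $F$ be γ-paraconvex with $\gamma>1$, let $\bar y\in F(\bar x)$, and let $X$ be finite-dimensional. Assume that $Y^+$, whose interior may here be empty, has a compact base, and that*

(i) $DF(\bar x,\bar y)(0)\cap(-Y^+)=\{0\}$,

(ii) $DF(\bar x,\bar y)(u)\cap(-Y^+)=\emptyset$ *for every $u\ne0$.*

*Then $(\bar x,\bar y)$ is a local Pareto minimal point of $(P_1)'$.*

*Proof.* Omit $G$, $z_n$ and $w_n$ from the preceding proof. The unit vectors $(u_n,v_n)$ still have a convergent subsequence, since $X$ is finite-dimensional and bounded subsets of $-Y^+$ are relatively compact. ∎

The rest of the paper concerns the role of the hypotheses and is not needed for the proofs above.

**Remark 3.1.** The interiors and the compact base served only to extract a convergent subsequence of $(v_n,w_n)$. There are two other situations in which this is possible, the remaining hypotheses of Theorem 3.1 being kept.

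(a) If $\bar z=0$, then $-(v_n,w_n)\in Y^+\times Z^+$. The compact base alone is then enough.

(b) Following [2], $F$ is *B-tangentially compact* at $(\bar x,\bar y)$ if a bounded sequence $(v_n')$ has a cluster point whenever $\bar y+t_nv'_n\in F(\bar x+t_nu_n)$ with $t_n\to0^+$ and $(u_n)$ convergent. If $F$ has this property at $(\bar x,\bar y)$ and $G$ has it at $(\bar x,\bar z)$, then neither the interiors nor the base are needed. Indeed, (3.1) was obtained without using convergence. Choose a subsequence along which $(u_n)$ converges. By (3.1) and its analogue for $G$, two further extractions make $(v_n)$ and $(w_n)$ converge.

In general the assumption on the interior of $Z^+$ cannot be dropped, even for compactly γ-paraconvex data.

**Example 3.1.** Let $X=Y=\mathbb R$, $Y^+=\mathbb R_+$ and $Z=\mathbb R\times\ell^1$, and let $(e_n)$ be the unit vector basis of $\ell^1$. Put

$$
\bar x=\bar y=0,\qquad \bar z=(1,0),\qquad z_n=(1,e_n/n).
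$$

Since $z_n\to\bar z$, the closed convex hull $Q$ of the points $z_n$ is compact and contains $\bar z$. It lies in $\{1\}\times\ell^1_+$. Thus $Z^+:=-\mathbb R_+Q$ is a pointed closed convex cone, and $Y^+\times Z^+$ has the compact base $\{(1-s,-sq):0\le s\le1,\ q\in Q\}$.

Define the bounded linear map $A:\ell^1\to\mathbb R^2$ and the data by

$$
A\xi=\Bigl(\sum_k\xi_k,\ \sum_k\xi_k/k\Bigr),\qquad F(x)=\{-x\},\qquad G(x)=\{(1,\xi):A\xi=(x,x^2)\}.
$$

The vector $\eta=2(e_1-e_2)$ satisfies $A\eta=(0,1)$, so

$$
\alpha G(x)+(1-\alpha)G(x')\subset G(\alpha x+(1-\alpha)x')+\alpha(1-\alpha)(x-x')^2(0,\eta).
$$

Hence $G$ is compactly 2-paraconvex, with $S$ the segment from $0$ to $(0,\eta)$. So is $F$, with $S=\{0\}$.

Let $w=(a,\xi)\in DG(0,\bar z)(u)$. Passing to the limit in the difference quotients gives $a=0$ and $A\xi=(u,0)$. If also $w\in-K(Z^+;-\bar z)$, then $\xi\ge0$, because $-Z^+\subset\mathbb R\times\ell^1_+$ and $\bar z=(1,0)$. The equality $\sum_k\xi_k/k=0$ now yields $\xi=0$, and therefore $u=0$. As $DF(0,0)(u)=\{-u\}$, conditions (i) and (ii) of Theorem 3.1 hold.

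However, $z_n\in G(1/n)\cap(-Z^+)$ and $F(1/n)=\{-1/n\}$. So $(0,0)$ is not a local Pareto minimal point.

**Remark 3.2.** The proof in [2] normalizes $(\bar y-y_n,-z_n)=\alpha_n(b_n,q_n)$, where $(b_n,q_n)$ tends to a unit vector $(b,q)$. In the case $\alpha_n\to\alpha\in\,]0,\infty[$, it asserts that $(-b,-\alpha^{-1}\bar z-q)$ is nonzero. This vector vanishes when $y_n\to\bar y$ and $z_n\to\bar z\neq0$, which is what happens in Example 3.1. Under the standing assumptions of [2] the theorem itself is correct, as proved above. Normalizing the increments, with $z_n-\bar z$ in place of $z_n$, avoids the difficulty.
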